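# Optimal Convergence Rates under Tight Bounds When the Disturbance and the Parameter Uncertainty May Be Dependent

Claude

*Autonomous unpublished manuscript*

Identification with a bounded regressor is studied for a system of fixed order $m\ge2$, subject to a bounded disturbance and an $l_2$ bounded parameter uncertainty. The two form an i.i.d. sequence of pairs, and only the tightness of each bound is known. Suppose that the tightness probabilities decay as powers and stay below their largest feasible values, in a sense made precise below. If the disturbance and the uncertainty are independent, the sample size given by Kitamura and Fujisaki for the membership set is optimal up to a constant factor among all estimators and adaptive regressors. If independence is not assumed, the optimal worst case error after $N$ samples is no longer a power of $N$: its exact order is $(\ln\ln N/\ln N)^2$. Moreover, no periodic regressor then identifies the parameter. With period at most $n$ and unlimited data, the optimal worst case error has exact order $(\ln n/n)^2$.

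**Key Words:** Set membership identification, parameter uncertainty, tightness, minimax lower bound, periodic regressor.

## 1. Introduction

The membership set shrinks to the true parameter when the noise comes close to its assumed bound often enough. For additive noise, this has been quantified for regression models$^{1),2)}$ and for state space models$^{3),4)}$. Lower bounds of order $1/N$ that apply to every estimator are also known$^{5),6)}$.

Kitamura and Fujisaki$^{7)}$ added an $l_2$ bounded parameter uncertainty. They assumed that each of the two bounds is tight, that the disturbance and the uncertainty are independent, and that the regressor is periodic and persistently exciting (PE). The sample size they obtained is inversely proportional to the product of the two tightness probabilities. A later paper$^{8)}$ treats general PE regressors.

In this paper, we ask how far this result can be improved when the estimator and the bounded regressor are both free. We first show that its sample size is optimal up to a constant factor for power law tightness probabilities satisfying Assumption 1 below. For the tightness probabilities of uniform distributions, the optimal rate is thus $N^{-2/(m+3)}$.

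Our main question is whether independence can be removed. It is a real restriction, since one hidden variable, such as temperature, may move both the offset and the gains of a plant. Without independence, the membership set need not converge. The parameter can still be estimated by other means, and we determine the cost. Let $\epsilon$, $\delta$ and $\beta$ bound the disturbance, the uncertainty and the regressor, with $\epsilon/(\beta\delta)$ bounded above. Under the same conditions on the tightness probabilities, the least number of samples $N^*$ and the least period $n^*$ that give a small error $r$ satisfy
$$\ln N^*\asymp n^*\asymp\sqrt{\frac{\epsilon}{\beta r}}\,\ln\frac{\delta}{r}.$$
The lower bound on the period comes from two systems with different parameters and exactly the same output distributions.

In statistics, the system is known as a random coefficient model. For regressors of limited range, Beran and Millar$^{9)}$ proved consistency of an estimator of the coefficient distribution. Gaillac and Gautier$^{10)}$ studied minimax estimation of its density under smoothness assumptions, where logarithmic rates also occur. For regressors with finitely many values, Hermann and Holzmann$^{11)}$ studied which moments are identifiable. Our target is different: it is the center of the support, with no assumption on smoothness or on the mean. We are not aware of earlier sharp bounds for it in terms of either $N$ or $n$.

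Several ideas are borrowed. Objects with vanishing projections are the *ghosts* of tomography$^{12)}$. The lower bounds use Le Cam's two point method and moment matching with Chebyshev polynomials$^{13)}$. The estimator extrapolates to zero noise level, as in Richardson extrapolation and SIMEX$^{14)}$. The main work is to construct a ghost that is positive near the whole boundary sphere and has small enough total variation to preserve tightness.

## 2. The Identification Problem

Consider the system
$$y_i=\phi_i^T(\theta+\eta_i)+v_i,\qquad |v_i|\le\epsilon,\quad\|\eta_i\|\le\delta,\quad\|\phi_i\|\le\beta, \tag{1}$$
where $\theta\in\mathbf R^m$ is unknown, $m\ge2$, vector norms are Euclidean, and $\epsilon,\delta,\beta>0$ are known. The pairs $(v_i,\eta_i)$ are i.i.d. with an unknown law $P$.

Dividing $\theta$ and $\eta_i$ by $\delta$, $\phi_i$ by $\beta$, and $y_i$ and $v_i$ by $\beta\delta$, we take
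$$\delta=\beta=1.$$
Thus $\epsilon$ now stands for $\epsilon/(\beta\delta)$. We fix an arbitrary number $\bar\epsilon$ and let $\epsilon\le\bar\epsilon$. The membership set is$^{7)}$
$$\Omega^N=\{\hat\theta:\ |y_i-\phi_i^T\hat\theta|\le\epsilon+\|\phi_i\|,\ i=1,\dots,N\}.$$

Let $p_v$ and $p_\eta$ be given positive nondecreasing functions. The following is the tightness condition of Kitamura and Fujisaki, stated for small $\rho$ and $\mu$.

**Definition 1.** The class $\mathcal P$ consists of the laws of $(v,\eta)$ that satisfy the bounds in (1) and
$$\text{Prob}\{\pm v\ge\epsilon-\rho\}\ge p_v(\rho),\qquad \text{Prob}\{u^T\eta\ge1-\mu\}\ge p_\eta(\mu)$$
for both signs, all unit vectors $u$, $0<\rho\le\epsilon/2$ and $0<\mu\le1/2$. The subclass in which $v$ and $\eta$ are independent is $\mathcal P_0$.

Let $\sigma_t$ be the uniform probability on the sphere of radius $t$ about the origin, and put $d=(m-1)/2$. One coordinate under $\sigma_1$ has a density $\pi(x)$ proportional to $(1-x^2)^{d-1}$. Hence
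$$S(\mu)\doteq\sigma_1\{u:u_1\ge1-\mu\}\asymp\mu^d,\qquad S'(\mu)\asymp\mu^{d-1}\qquad(0<\mu\le1/2). \tag{2}$$
The class $\mathcal P$ is empty unless $p_v\le1/2$ and, by averaging over $u$, $p_\eta\le S$. Throughout, we assume that these necessary conditions hold with some room.

**Assumption 1.** For some $0<\kappa<1$, $A>0$ and $a>d$,
$$p_v(\rho)\le\kappa^2/2,\qquad p_\eta(\mu)\le\min\{\kappa^2S(\mu),\,A\mu^a\}.$$

The tightness probabilities of the uniform laws on the interval and on the ball satisfy this with $a=(m+1)/2$.

Below, $c$, $c_0$, $C$ and the constants in $\asymp$ are positive and depend only on $m,\bar\epsilon,\kappa,A,a$, and in Section 3 also on $b$. In particular, they do not depend on $\epsilon$. The coordinate vectors are $e_1,\dots,e_m$.

**Definition 2.** A *scheme* chooses each $\phi_i$ in the unit ball from the past data and an independent random seed. After $N$ samples it returns an estimate $\hat\theta$. It *fails at level $r$* if $\|\hat\theta-\theta\|\ge r$.

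A set of diameter less than $r$ that contains $\theta$ yields an estimate that does not fail. Our lower bounds therefore cover set estimators as well.

For a signed measure $G$ on $\mathbf R\times\mathbf R^m$, let $\|G\|$ be its total variation norm, and let $\Pi_\phi G$ be its image under $(v,z)\mapsto v+\phi^Tz$.

**Definition 3.** A *ghost of depth $r$ and cost $M$* is a signed measure $G=g\otimes\sigma_1-\nu$, where $g$ is a probability on $[-\epsilon,\epsilon]$ and $\nu$ is a signed measure on
$$Q=[-\epsilon,\epsilon]\times\{z:\|z\|\le1-2r\}$$
with $\nu(Q)=1$ and $\|\nu\|\le M$.

By (2), $S(\mu)-S(\mu-2r)\le C(r/\mu)S(\mu)$ for $4r\le\mu\le1/2$. We can thus fix $L=L(m,\kappa)\ge4$ such that
$$S(\mu-2r)\ge\kappa S(\mu)\qquad(Lr\le\mu\le1/2). \tag{3}$$
For $r\le1/(2L)$, put $w=\sup_{\mu\le Lr}p_\eta(\mu)/S(\mu)\le1$. Assumption 1 gives $\mu^d\ge(p_\eta(\mu)/A)^{d/a}$. Together with (2), it yields
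$$w\le Cp_\eta(Lr)^\zeta\le Cr^{a-d},\qquad\zeta\doteq1-d/a. \tag{4}$$

The next lemma turns a ghost with small projections into a lower bound.

**Lemma 1.** Let $r\le1/(2L)$, and let $G$ be a ghost of depth $r$ and cost $M$ with $2wM\le1-\kappa$. Let $\lambda$ be a probability on $[-\epsilon,\epsilon]$ with $\lambda\{\pm v\ge\epsilon-\rho\}\ge p_v(\rho)/\kappa$. Put $\theta_\pm=\pm re_1$. Then there are $P_\pm\in\mathcal P$ with the following properties.

(i) For each regressor $\phi$, the output laws of the systems $(\theta_\pm,P_\pm)$ have total variation distance at most $w\|\Pi_\phi G\|$.

(ii) If this quantity is at most $\tau<1$ for all regressors that a scheme can use, then the scheme fails at level $r$ with probability at least $\frac12(1-\tau)^N$ for one of the two systems.

(iii) If $g=\lambda$ and $\nu=\lambda\otimes\nu'$ for some $\nu'$, then $P_\pm\in\mathcal P_0$.

**Proof:** Let $G_\pm$ and $\nu_\pm$ be the translates of $G$ and $\nu$ by $(0,\theta_\pm)$. Define the law of $(v,z)$, where $z=\theta_\pm+\eta$, as
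$$\tilde P_\pm=(1-2w\|\nu\|)\,\lambda\otimes\sigma_{1-r}+w(|\nu_+|+|\nu_-|)+wG_\pm. \tag{5}$$
This measure is nonnegative because $|\nu_\pm|\ge\nu_\pm$, and it has mass one. It contains the translate of $w\,g\otimes\sigma_1$, on which $\|\eta\|=1$. The rest is supported in $\|z\|\le1-r$, where $\|\eta\|\le1$.

The first term of (5) has weight at least $\kappa$, which gives the tightness of $v$. For $\mu\le Lr$, the translate of $w\,g\otimes\sigma_1$ gives
$$\text{Prob}\{u^T\eta\ge1-\mu\}\ge wS(\mu)\ge p_\eta(\mu).$$
Under the first term, $z=(1-r)U$ with $U\sim\sigma_1$, so $u^T\eta\ge u^TU-2r$. For $\mu\ge Lr$, the same probability is therefore at least $\kappa S(\mu-2r)\ge\kappa^2S(\mu)\ge p_\eta(\mu)$, by (3). Thus $P_\pm\in\mathcal P$.

Statement (i) follows from $\tilde P_+-\tilde P_-=w(G_+-G_-)$, and (iii) is immediate from (5). For (ii), run the scheme on both systems with the same seed, and couple the next outputs maximally as long as the data agree. All data agree with probability at least $(1-\tau)^N$. On this event, the common estimate is at distance at least $r$ from $\theta_+$ or from $\theta_-$. $\square$

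## 3. The Number of Samples under Independence

Let the regressor cycle through $e_1,\dots,e_m$, and let $N=\ell m$. For $P\in\mathcal P_0$, Theorem 2 of Kitamura and Fujisaki$^{7)}$ gives
$$\text{Prob}\{\operatorname{dia}\Omega^N>2\sqrt m(\rho+\mu)\}\le2m\,(1-p_v(\rho)p_\eta(\mu))^\ell. \tag{6}$$
The membership set uses only extreme observations, so one might hope to do better with all the data. The following theorem limits any such gain.

**Theorem 1.** Suppose, in addition to Assumption 1, that $p_v(\rho)\le A(\rho/\epsilon)^b$ for some $b>0$. For $0<r\le c_0\epsilon$, there are two systems with laws in $\mathcal P_0$ such that every scheme fails at level $r$, for one of them, with probability at least
$$\tfrac12\left(1-Cr^a(r/\epsilon)^b\right)^N.$$

**Proof:** Choose $A'\ge A/\kappa$ and $x_0\le1/4$ with $A'x_0^b=\kappa/2$. Let $\bar g$ be an even probability density, smooth on $(-1,1)$, that equals $A'b(1-|x|)^{b-1}$ when $0<1-|x|\le x_0$. It exists because the two prescribed ends have total mass $\kappa<1$. The law $\lambda$ with density $g(v)=\bar g(v/\epsilon)/\epsilon$ meets the requirement of Lemma 1.

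Fix an integer $k>2\max\{b,d\}$ and put
$$G=\lambda\otimes\sum_{j=0}^k(-1)^j\binom kj\sigma_{1-2jr}.$$
For small $c_0$, we have $2kr\le1/2$, and $G$ is a ghost of depth $r$ and cost $M=2^k$. Also, $2wM\le1-\kappa$ by (4). Up to sign, the density of $\Pi_\phi G$ is a $k$th difference in $t$, with step $2r$, of
$$f_t(y)=\int g(y-\|\phi\|tx)\,\pi(x)\,dx,\qquad 1/2\le t\le1.$$

Apply to $\pi$ and $\bar g$ a smooth dyadic partition of unity in the variable $1-x^2$. This gives $\pi=\sum_{i\ge0}\pi_i$ and $g=\sum_{l\ge0}g_l$, with smooth compactly supported terms satisfying
$$\|\pi_i^{(j)}\|_{L^1}\le C2^{-id}2^{ij},\qquad\|g_l^{(j)}\|_{L^1}\le C2^{-lb}(2^l/\epsilon)^j\qquad(0\le j\le k).$$
The corresponding term of $f_t$ has the two expressions
$$f_t^{il}(y)=\int g_l(y-\|\phi\|tx)\,\pi_i(x)\,dx=\int g_l(y-\|\phi\|x)\,t^{-1}\pi_i(x/t)\,dx.$$
Its $L^1$ norm is at most $C2^{-id-lb}$. Differentiating each expression in turn shows that
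$$\|\partial_t^kf_t^{il}\|_{L^1}\le C2^{-id-lb}\min\{2^l/\epsilon,\,2^i\}^k.$$
The $L^1$ norm of its $k$th difference is hence at most
$$C2^{-id-lb}\min\{1,\,r2^i,\,r2^l/\epsilon\}^k\le C\,2^{-id}\min\{1,r2^i\}^{k/2}\cdot2^{-lb}\min\{1,r2^l/\epsilon\}^{k/2}.$$
Summing the geometric series in $i$ and $l$ gives $\|\Pi_\phi G\|\le Cr^d(r/\epsilon)^b$ for all $\|\phi\|\le1$. The theorem now follows from (4) and Lemma 1. $\square$

Suppose also that $p_v(\rho)\ge(\rho/\epsilon)^b/A$ and $p_\eta(\mu)\ge\mu^a/A$. Take $\rho=\mu=r/(5\sqrt m)$ in (6). Together with Theorem 1, this shows that the least number of samples with failure probability at most $\gamma\le1/4$ throughout $\mathcal P_0$ satisfies
$$N\asymp\frac{\ln(1/\gamma)}{p_v(r)\,p_\eta(r)}. \tag{7}$$
The membership set attains this order with a regressor of period $m$.

## 4. Convergence Property without Independence

We now turn to the full class $\mathcal P$, where the membership set can stop shrinking. For instance, let $(v/\epsilon,\eta)$ be uniform on the unit ball of $\mathbf R^{m+1}$. Both bounds are tight, with power law probabilities. However,
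$$|v+\phi^T\eta|\le\sqrt{\epsilon^2+\|\phi\|^2}\le\epsilon+\|\phi\|-\frac{\epsilon}{1+\epsilon}\|\phi\|\qquad(\|\phi\|\le1).$$
Hence $\Omega^N$ always contains the ball of radius $\epsilon/(1+\epsilon)$ about $\theta$.

What other estimators can achieve is governed by
$$\Gamma(\mu)\doteq\sqrt{\epsilon/\mu}\;\ln\frac1{p_\eta(\mu)}.$$
We need two lemmas. The first is classical Chebyshev extrapolation.

**Lemma 2.** Let $n\ge1$ and $0<4r\le W$. There is a finitely supported signed measure $h$ on $[2r,W]$, of mass one, such that $\|h\|\le e^{4n\sqrt{r/W}}$ and
$$\Big|\Phi(0)-\int\Phi\,dh\Big|\le\frac{W^n}{n!}\max_{[0,W]}|\Phi^{(n)}|$$
for every real $\Phi\in C^n[0,W]$.

**Proof:** Take as nodes the $n$ extremal points of the Chebyshev polynomial $T_{n-1}$, transferred to $[2r,W]$. If $n=1$, take any point. Give each node the value at $0$ of its Lagrange basis polynomial. The error bound is then the Lagrange remainder. The weights alternate in sign, so
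$$\|h\|=T_{n-1}\Big(1+\frac{4r}{W-2r}\Big)\le T_{n-1}\Big(1+\frac{8r}W\Big)\le e^{4n\sqrt{r/W}},$$
where we used $\operatorname{arcosh}(1+x)\le\sqrt{2x}$. $\square$

Put $s=\min\{\epsilon,1\}/2$, so that $s\asymp\epsilon$. For each $n\ge1$, choose smooth probability densities $g$ and $q$, supported in $[-s,s]$ and $[s/2,s]$ respectively, with $g$ even and
$$\|g^{(j)}\|_{L^1},\ \|q^{(j)}\|_{L^1}\le\Lambda^j\quad(0\le j\le2n),\qquad\Lambda=C_0n/s. \tag{8}$$
Here $C_0\ge1$ is an absolute constant. To obtain them, convolve $2n$ copies of an even smooth bump of width $s/(4n)$, translate as needed, and put each derivative on a different factor.

The second lemma is the key to exact indistinguishability. It requires neither a separation of the $c_j$ nor a bound on the individual $\psi_j$. It is proved in Appendix A.

**Lemma 3.** Let $\Psi(v,t)=\sum_{j=1}^n\psi_j(v+c_jt)$, where $\psi_j\in C^\infty(\mathbf R)$ and $|c_j|\le1$. Suppose that $|\Psi|\le1$ on $[-2s,2s]\times[s/2,s]$. Then $\Phi(t)=\int g(v)\Psi(v,t)\,dv$ satisfies
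$$|\Phi^{(n)}(t)|\le(C_1n/s)^n\quad(0\le t\le s),\qquad C_1=2C_0e^{4C_0}.$$

We can now state the main result.

**Theorem 2.** Under Assumption 1, the following hold for $0<r\le c_0\epsilon$.

(a) There are two systems with laws in $\mathcal P$ such that every scheme fails at level $r$, for one of them, with probability at least
$$\tfrac12\left(1-e^{-c\Gamma(Lr)}\right)^N.$$

(b) Let $\mathcal F$ be any set of at most $c\Gamma(Lr)$ vectors in the unit ball. There are two systems with laws in $\mathcal P$ whose parameters are $2r$ apart and whose output laws coincide for every $\phi\in\mathcal F$. Thus a scheme with regressors in $\mathcal F$ fails at level $r$ with probability at least $1/2$ for one of them, however large $N$ is.

**Proof:** Let $\lambda$ put mass $1/2$ at each of $\pm\epsilon$. Set
$$W=\frac{s}{e^2C_1},\qquad p=p_\eta(Lr),\qquad n=\Big\lfloor\frac\zeta8\sqrt{\frac Wr}\,\ln\frac1p\Big\rfloor,\qquad M=2e^{4n\sqrt{r/W}}.$$
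Then $M\le2p^{-\zeta/2}$, so (4) gives $2wM\le Cp^{\zeta/2}$. Since $p\le A(Lr)^a$, a small enough $c_0$ ensures
$$4r\le W,\qquad n\ge\max\{1,\,c\Gamma(Lr)\},\qquad2wM\le1-\kappa.$$
Take $h$ from Lemma 2 and $g$ from (8). Since $n!\ge(n/e)^n$, Lemma 2 shows that
$$\max_{[0,W]}|\Phi^{(n)}|\le(C_1n/s)^n\quad\Longrightarrow\quad\Big|\Phi(0)-\int\Phi\,dh\Big|\le e^{-n}. \tag{9}$$

(a) Put $\nu=g\otimes\int\sigma_{1-t}\,h(dt)$. Then $G=g\otimes\sigma_1-\nu$ is a ghost of depth $r$ and cost $M$. For a Borel function $|\psi|\le1$, a unit vector $u$ and $\|\phi\|\le1$, consider
$$\Phi(t)=\int g(v)\,\psi(v+(1-t)\phi^Tu)\,dv.$$
Moving the shift into $g$ and using (8), we get $|\Phi^{(n)}|\le\Lambda^n$. Thus (9) applies. Averaging over $u\sim\sigma_1$ gives $|\int\psi\,d\Pi_\phi G|\le e^{-n}$. Hence $\|\Pi_\phi G\|\le e^{-n}$, and Lemma 1 proves (a).

(b) Choose $\phi_1,\dots,\phi_n$ in the unit ball so that they include every element of $\mathcal F$. Let $V$ be the linear space of functions
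$$\Xi(v,z)=\sum_{j=1}^n\psi_j(v+\phi_j^Tz),\qquad\psi_j\in C^\infty(\mathbf R).$$
Suppose that $\Xi\in V$ and $|\Xi|\le1$ on $Q$. For a unit vector $u$, the function $\Psi(v,t)=\Xi(v,(1-t)u)$ has the form in Lemma 3, with $c_j=-\phi_j^Tu$. It is bounded by one on $[-2s,2s]\times[2r,s]$, and $[2r,s]$ contains both $[s/2,s]$ and the support of $h$. Lemma 3 and (9) therefore give
$$\Big|\int g(v)\,\Xi(v,u)\,dv\Big|=|\Phi(0)|\le\|h\|+e^{-n}\le M.$$
Averaging over $u$ and using homogeneity, we obtain
$$\Big|\int\Xi\,d(g\otimes\sigma_1)\Big|\le M\max_Q|\Xi|\qquad(\Xi\in V). \tag{10}$$

By (10), the integral is a well defined linear functional, of norm at most $M$, on the restrictions of $V$ to $Q$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\nu$ on $Q$ with $\|\nu\|\le M$. Since $1\in V$, we have $\nu(Q)=1$.

Thus $G=g\otimes\sigma_1-\nu$ is a ghost of depth $r$ and cost $M$ that annihilates $V$. This means that $\Pi_{\phi_j}G=0$ for every $j$. Lemma 1 with $\tau=0$ proves (b). $\square$

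The dependence in these examples is slight. By (5), each law is within total variation distance $Cp^{\zeta/2}$ of a product law, and this distance tends to zero with $r$. In (a), the laws are also invariant under $v\mapsto-v$, so $\mathrm E[v\mid\eta]=0$. The same can be arranged in (b), with $c$ halved: add $-\mathcal F$ to $\mathcal F$, and average $\nu$ with its reflection in $v$. Assuming that $v$ and $\eta$ are uncorrelated therefore does not help.

Next we show that a single scheme matches both parts of Theorem 2.

**Theorem 3.** Let $0<r\le\min\{\epsilon,1\}$, $\mu=r/(3\sqrt m)$ and $0<\gamma\le1/4$. There is a scheme with a deterministic PE regressor of period at most $C\Gamma(\mu)$ that uses
$$N\le e^{C\Gamma(\mu)}\ln(1/\gamma)$$
samples and fails at level $r$ with probability at most $\gamma$, for every $\theta$ and every $P\in\mathcal P$.

**Proof:** Put
$$K=\frac1{\sqrt\mu}\ln\frac8{p_\eta(\mu)},\qquad n=\lceil5K\sqrt\epsilon\rceil+2,\qquad t_l=1+\frac ln\quad(l=1,\dots,n).$$
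Since $p_\eta\le1/2$ and $\mu\le\epsilon$, we have $n\le C\Gamma(\mu)$. One period consists of the $mn$ vectors $e_j/t_l$, with $j$ running fastest, and we use $\ell$ periods. Over any $m$ consecutive times, $I/4\le\sum\phi_i\phi_i^T\le I$, so the regressor is PE.

Fix $j$, and write $Z=e_j^T(\theta+\eta)$ and $x_*=e_j^T\theta+1$. We estimate $x_*$. The output for the regressor $e_j/t_l$, multiplied by $t_l$, has the law of $Z+t_lv$. Denote this observation in period $i$ by $Y_{il}$.

Consider the entire function
$$f(\xi)=\cosh(K\sqrt\xi)=\sum_{k\ge0}\frac{K^{2k}\xi^k}{(2k)!},$$
and let $F(x)=\mathrm Ef(Z-x)$. We have $|f|\le1$ on $(-\infty,0]$, $f\ge-1$ on $\mathbf R$, and $f\ge4/p_\eta(\mu)$ on $[\mu,\infty)$. Tightness therefore gives
$$F(x)\le1\quad(x\ge x_*),\qquad F(x)\ge3\quad(x\le x_*-2\mu). \tag{11}$$

We estimate $F$ by extrapolating from $t_1,\dots,t_n$ to $t=0$:
$$\hat F(x)=\frac1\ell\sum_{i=1}^\ell\sum_{l=1}^n\omega_lf(Y_{il}-x),\qquad\omega_l=\prod_{k\ne l}\frac{t_k}{t_k-t_l}.$$
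The weights satisfy
$$\sum_l|\omega_l|\le\sum_l\frac{(2n)^{n-1}}{(l-1)!\,(n-l)!}=\frac{(4n)^{n-1}}{(n-1)!}\le(4e)^n.$$

Let $x\ge x_*-3\mu$. Then $Z-x+tv\le3\epsilon$ for $0\le t\le2$. If a complex $\xi$ is within distance $4\epsilon$ of $(-\infty,3\epsilon]$, then
$$(\operatorname{Re}\sqrt\xi)^2=(|\xi|+\operatorname{Re}\xi)/2\le7\epsilon,$$
and hence $|f(\xi)|\le e^{3K\sqrt\epsilon}\le2^{n-2}$. By Cauchy's estimate, $|f^{(n)}|\le n!\,2^{n-2}(4\epsilon)^{-n}$ on $(-\infty,3\epsilon]$. The Lagrange remainder for $t\mapsto f(Z-x+tv)$ now gives
$$|\mathrm E\hat F(x)-F(x)|\le(2\epsilon)^n\,2^{n-2}(4\epsilon)^{-n}=1/4.$$
The $\ell$ inner sums in $\hat F(x)$ are independent and bounded by $(8e)^n\le22^n$. Hoeffding's inequality yields
$$\text{Prob}\{|\hat F(x)-F(x)|\ge3/4\}\le2\exp\left(-\frac{\ell}{8\cdot22^{2n}}\right). \tag{12}$$

The observable number $\bar x=Y_{11}+2+2\epsilon$ lies in $[x_*,x_*+2+4\epsilon]$. Let $\hat x$ be the largest $x\in\mu\mathbf Z$ with $x\le\bar x$ and $\hat F(x)\ge2$, or zero if there is none. Set $\hat\theta_j=\hat x-1$.

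The interval $(x_*-3\mu,\,x_*+2+4\epsilon]$ contains at most $J=(2+4\epsilon)/\mu+4$ grid points. If $|\hat F-F|<3/4$ at all of them, then (11) implies $x_*-3\mu<\hat x<x_*$. If this holds for every coordinate, then $\|\hat\theta-\theta\|<3\mu\sqrt m=r$.

By (12), it suffices to take $\ell=\lceil8\cdot22^{2n}\ln(2mJ/\gamma)\rceil$. Finally, $p_\eta(\mu)\le\min\{1/2,\,C\mu^d\}$ gives $\ln J\le C\Gamma(\mu)$. Thus $N=\ell mn$ satisfies the stated bound. $\square$

For an FIR model, this regressor is generated by impulses of heights $1/t_l$ separated by $m-1$ zeros.

Say that a scheme *attains* $r$ if it fails at level $r$ with probability at most $1/4$ for every $\theta$ and every $P\in\mathcal P$. Let $N^*(r)$ be the least number of samples of such a scheme. Let $n^*(r)$ be the least period of a deterministic regressor with which $r$ can be attained, using any number of samples.

**Corollary 1.** Suppose that Assumption 1 holds and that $p_\eta(\mu)\ge\mu^a/A$. Then, for $0<r\le c_0\epsilon$,
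$$\ln N^*(r)\asymp n^*(r)\asymp\sqrt{\epsilon/r}\,\ln(1/r). \tag{13}$$
For fixed $\epsilon$ and large $N$ or $n$, the best attainable error is therefore of order
$$\epsilon\Big(\frac{\ln\ln N}{\ln N}\Big)^2\ \text{ with }N\text{ samples},\qquad\epsilon\Big(\frac{\ln n}{n}\Big)^2\ \text{ with period at most }n.$$

**Proof:** Both $\Gamma(Lr)$ and $\Gamma(r/(3\sqrt m))$ have the order of the right side of (13). Theorem 2(a) and the inequality $(1-\tau)^N\ge1-N\tau$ give $N^*(r)\ge e^{c\Gamma(Lr)}/2$. Theorem 2(b) gives $n^*(r)>c\Gamma(Lr)$. Theorem 3 gives both upper bounds. Solving (13) for $r$ gives the last statement. $\square$

Kitamura and Fujisaki do not require the law to be the same at every time. Our lower bounds remain valid in that larger model, but Theorem 3 does not. Indeed, apply Theorem 2(b) at each time with $\mathcal F=\{\phi_i\}$ and with $r$ a small constant multiple of $\epsilon$. This shows that, with time varying dependent laws, no deterministic bounded regressor gives an error of smaller order than $\epsilon$.

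## 5. Numerical Example

We give an explicit indistinguishable pair for the regressor of period 3 used by Kitamura and Fujisaki$^{7)}$,
$$\phi_1=(1,2)^T,\qquad\phi_2=(2,3)^T,\qquad\phi_3=(3,1)^T.$$
We work in the original units, keep their $\delta=0.1$, and add a disturbance with $\epsilon=0.1$. Let $\theta^0=(1,1)^T$ and $\theta^1=(1.01,1)^T$.

System $k\in\{0,1\}$ has parameter $\theta^k$. At each time, it draws $v$ and $z=\theta^k+\eta$ as follows. With probability $1/2$, it takes $z=(\theta^0+\theta^1)/2$ and $v=\pm0.1$ with a fair sign. Otherwise, it independently draws a uniform unit vector $U$ and fair bits $\xi_1,\xi_2,\xi_3$, whose sum is denoted by $|\xi|$. It then sets $B=(k+|\xi|)\bmod2$ and
$$z=\theta^B+(0.1-0.01|\xi|)\,U,\qquad v=0.01\sum_{i=1}^3\xi_i\phi_i^TU.$$

In the second case, $|v|\le0.06\sqrt2<0.1$. Also $\|\eta\|\le0.1$, because $B\ne k$ implies $|\xi|\ge1$. Both bounds are tight: $v$ equals each endpoint with probability $1/4$, and $\eta=0.1U$ with probability $1/16$.

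In the first case, the two systems produce the same output law. In the second, the output for $\phi_j$ is
$$y=\phi_j^T\theta^B+0.1\,\phi_j^TU+0.01\sum_{i\ne j}\xi_i(\phi_i-\phi_j)^TU.$$
The bit $\xi_j$ enters only through $B$. Given $U$ and the other two bits, $B$ is a fair bit in both systems. The two infinite output sequences therefore have the same law.

With $n$ regressors, this parity construction leaves only a mass of order $2^{-n}$ on the boundary sphere. Lemma 3 is what allows Theorem 2(b) to keep the prescribed tightness probabilities.

## 6. Concluding Remarks

For bounded regressors and power law tightness probabilities satisfying Assumption 1, we have determined how far the convergence theorem of Kitamura and Fujisaki can be improved. Under independence, its sample size can be reduced by at most a constant factor. Without independence, every periodic regressor leaves a positive worst case error, and the number of samples needed by any scheme grows faster than every power of $1/r$, as given by (13).

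These are worst case statements over the tightness class. Further information, such as a known mean of the uncertainty, changes the problem. We have not optimized the dependence of the constants on $m$, and the borderline exponent $a=(m-1)/2$ is not covered by the lower bounds.

## Appendix A. Proof of Lemma 3

Write the variables of $\Psi$ as $(v,x)$. Put $D_i=\partial_x-c_i\partial_v$, $\Psi_0=\Psi$ and $\Psi_j=D_1\cdots D_j\Psi$. For $0\le j<n$, let $X_j$ be the convex combination of $c_1,\dots,c_{j+1}$ with weights uniformly distributed on the simplex, so that $|X_j|\le1$.

The Hermite–Genocchi formula$^{15)}$ states that the divided difference of a smooth function $H$ at $c_1,\dots,c_{j+1}$, with repetitions allowed, equals $\mathrm EH^{(j)}(X_j)/j!$. We claim that
$$\Psi(v,t)=\sum_{j=0}^{n-1}\frac{(t-x)^j}{j!}\,\mathrm E\,\Psi_j\big(v+X_j(t-x),\,x\big) \tag{A.1}$$
for all $v,t,x$.

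By linearity, it suffices to check this for $\Psi(v,x)=\psi(v+c_kx)$. In that case,
$$\Psi_j(v,x)=\psi^{(j)}(v+c_kx)\prod_{i\le j}(c_k-c_i).$$
The right side of (A.1) is then the Newton interpolation polynomial of $H(\xi)=\psi(v+c_kx+\xi(t-x))$ with nodes $c_1,\dots,c_n$, evaluated at the node $c_k$. It equals $H(c_k)=\psi(v+c_kt)$, which proves the claim.

Multiply (A.1) by $g(v)q(x)$ and integrate. After shifting $v$ and integrating by parts, we obtain
$$\Phi(t)=\sum_{j=0}^{n-1}(-1)^j\,\mathrm E\iint\Psi(v,x)\,D_1\cdots D_jR_j\,dv\,dx,$$
where
$$R_j=q(x)\,\frac{(t-x)^j}{j!}\,g\big(v-X_j(t-x)\big).$$
For $0\le t\le s$, the function $R_j$ and all its derivatives vanish outside $[-2s,2s]\times[s/2,s]$, and $|\Psi|\le1$ on this rectangle. Hence
$$|\Phi^{(n)}(t)|\le\sum_{j=0}^{n-1}\mathrm E\,\|\partial_t^nD_1\cdots D_jR_j\|_{L^1(dv\,dx)}.$$

Expand by the product rule. Each $D_i$ differentiates one of the three factors of $R_j$, with a coefficient of absolute value at most $1$, $1$ or $2$ respectively. Each $\partial_t$ differentiates the second or the third factor, with a coefficient of absolute value at most $1$. The absolute values of all coefficients thus sum to at most $4^j2^n$.

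On the support, $|t-x|\le s$, so the $i$th derivative of the second factor is at most
$$\frac{s^j}{j!}\Big(\frac js\Big)^i\le\frac{s^j}{j!}\Lambda^i$$
in absolute value. There are $n+j\le2n$ derivatives in all. Integrating first in $v$ and then in $x$, and using (8), we bound the $L^1$ norm of each differentiated product by $\Lambda^{n+j}s^j/j!$. Therefore
$$|\Phi^{(n)}(t)|\le(2\Lambda)^n\sum_{j\ge0}\frac{(4\Lambda s)^j}{j!}=(2\Lambda)^ne^{4C_0n}=(C_1n/s)^n.\qquad\square$$
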